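# The exact rate of empirical risk minimization for convex aggregation at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a dictionary of $M$ functions bounded by $b$, and consider regression with squared risk and an arbitrary random design. We determine, up to absolute constants, the worst-case excess risk of empirical risk minimization (ERM) over $\operatorname{conv}(F)$ as a function of the noise level $\sigma$. For $\sigma\le b$ and $\log M\le n$, it is

$$\min\Bigg(\frac{\sigma^2M}{n},\ b\sigma\sqrt{\frac1n\log\Big(e+\frac{\sigma M}{b\sqrt n}\Big)}\Bigg)+\frac{b^2\log M}{n}\log\Big(e+\min\Big(M,\frac n{\log M}\Big)\Big).$$

The upper bound holds in expectation under a conditional $L^2\log L$ moment of the noise, and in deviation for bounded noise. The logarithm in this moment cannot be replaced by a smaller power of it. The minimax rate is the same expression without the last logarithmic factor, so we obtain the exact range of noise levels in which ERM is optimal.

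## 1. Introduction and main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. couples in $\mathcal X\times\mathbb R$ with $\mathbb EY^2<\infty$. The *squared risk* of $f:\mathcal X\to\mathbb R$ and its empirical version are

$$R(f)=\mathbb E(Y-f(X))^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.$$

When $f$ depends on the data, $R(f)$ is computed conditionally on them. A *dictionary* is a list $F=\{f_1,\dots,f_M\}$ of $M\ge2$ measurable functions, with repetitions allowed. Throughout,

$$\max_j|f_j(X)|\le b\quad\text{a.s.}\tag{1.1}$$

Let $f^*$ minimize $R$ over $\operatorname{conv}(F)$. *Convex aggregation* asks for a procedure with a small excess risk $\mathcal E(f)=R(f)-R(f^*)$. The natural candidate is ERM, that is, any measurable choice of

$$\hat f_n\in\operatorname*{argmin}_{f\in\operatorname{conv}(F)}R_n(f).$$

When the noise and the dictionary both have unit size, the optimal rate was found by Tsybakov [23]. It is

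$$\psi_n^{(C)}(M)=\frac1{\sqrt n}\,\omega\Big(\frac M{\sqrt n}\Big),\qquad\text{where }\ \omega(D)=\begin{cases}D,&D\le1,\\ \sqrt{\log(eD)},&D>1.\end{cases}$$

The slightly larger rate $\phi_n(M)=\min(M/n,\sqrt{\log M/n})$ goes back to [10]; see [14] for ERM. Lecué [13] closed the gap. He proved that if $|Y|\le b$, then with probability at least $1-4e^{-x}$,

$$\mathcal E(\hat f_n)\le c\,b^2\max\big(\psi_n^{(C)}(M),x/n\big).\tag{1.2}$$

This bound does not improve when the *noise* $\xi=Y-f^*(X)$ is small, and it does not apply when $\xi$ is unbounded.

Sharp noise-dependent bounds are known under assumptions on the design. Bellec [3] treats fixed designs with Gaussian noise, and subgaussian designs with subgaussian noise. Mendelson [18, 19] allows noise in $L_q$, $q>2$, for isotropic designs with a small-ball property.

For arbitrary designs and $|Y|\le b$, the result of Srebro, Sridharan and Tewari [22] bounds the excess risk of ERM by a multiple of $\sqrt{R(f^*)r}+r$, with $r=b^2\log^3n\,\log M/n$. This does not recover (1.2). For the quadratic part of the problem, Brugiapaglia, Dirksen, Jung and Rauhut [7] reach the level $b^2\log^2n\,\log M/n$. Burstein, Iosevich and Krause [8] recently removed one more logarithm for flat orthogonal matrices, matching the lower bound of [4] for Hadamard matrices.

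Our aim is to find the exact rate of ERM with no assumption on the design. Set $\Phi_\sigma(y)=y^2\log(e+|y|/\sigma)$. We measure the noise by two numbers $0<\tau\le\sigma$ such that

$$\mathbb E[\Phi_\sigma(\xi)\mid X]\le\sigma^2\ \text{ a.s.},\qquad\mathbb E\,\Phi_\sigma(\xi)\le\tau^2.\tag{1.3}$$

One may always take $\tau=\sigma$. A smaller $\tau$ expresses that the noise is small on average over $X$. If $\mathbb E[|\xi|^q\mid X]\le s^q$ for some $q>2$, then (1.3) holds with $\sigma=\tau=c(q)s$. The noise need not be conditionally centered or independent of $X$, so the model may be misspecified. Define

$$M_0=\max\Big(1,\frac{b\tau\sqrt n}{\sigma^2}\Big),\qquad \rho=\frac{b\tau}{\sqrt n}\,\omega\Big(\frac M{M_0}\Big),\qquad \kappa=\frac{\log M}{n}\log\Big(e+\min\Big(M,\frac n{\log M}\Big)\Big).$$

Thus $\rho=\sigma^2M/n$ if $M\le M_0$, and $\rho=b\tau\sqrt{\log(eM/M_0)/n}$ otherwise.

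**Theorem A.** *There is an absolute constant $c_0$ such that, under (1.1) and (1.3),*

$$\mathbb E\,\mathcal E(\hat f_n)\le c_0(\rho+b^2\kappa).$$

*If moreover $\xi$ is bounded, then for every $x>0$, with probability at least $1-4e^{-x}$,*

$$\mathcal E(\hat f_n)\le c_0\Big(\rho+b^2\kappa+\big(b^2+\sigma^2+b\|\xi\|_\infty\big)\frac xn\Big).$$

If $|Y|\le b$, we may take $\sigma=3b$ and $\tau^2=2R^*$, where $R^*=R(f^*)$ (let $\tau\to0$ if $R^*=0$). So, under exactly the assumptions of (1.2) and with the same probability,

$$\mathcal E(\hat f_n)\le c\Bigg[\min\Bigg(\frac{b^2M}n,\ b\sqrt{\frac{R^*}n\log\Big(e+\frac{bM}{\sqrt{nR^*}}\Big)}\Bigg)+b^2\kappa+\frac{b^2x}n\Bigg].\tag{1.4}$$

This implies (1.2), since $R^*$ and $\mathcal E(\hat f_n)$ are at most $4b^2$ and $\min(1,\kappa)\le c\,\psi_n^{(C)}(M)$. For the last inequality, use $\kappa\le c\log^2M/n$ when $M\le n$, and $\min(1,\kappa)\le c\sqrt{\log M/n}$ when $M>n$. For $M=n$ and small $R^*$, (1.4) improves on (1.2) by a factor of order $\sqrt n/\log^2n$.

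The next result shows that the rate in Theorem A is exact, and compares it with the minimax rate. Let $\Delta_M$ be the simplex and $f_\theta=\sum_j\theta_jf_j$. We use the entropy-penalized procedure (cf. [12, 22])

$$\tilde f_n=f_{\tilde\theta},\qquad\tilde\theta=\operatorname*{argmin}_{\theta\in\Delta_M}\Big(R_n(f_\theta)+\frac{4b^2}n\operatorname{Ent}(\theta)\Big),\qquad\operatorname{Ent}(\theta)=\sum_j\theta_j\log(M\theta_j),$$

which depends on neither $\sigma$ nor $\tau$. Let $\mathcal P(F)$ be the set of laws satisfying (1.1) and (1.3). The symbol $\asymp$ means equality up to absolute multiplicative constants.

**Theorem B.** *Let $0<\tau\le\sigma$ and $\max(b^2,\tau^2)\log M\le nb^2$. Then, however the empirical minimizer is selected,*

$$\sup_F\sup_{P\in\mathcal P(F)}\mathbb E\,\mathcal E(\hat f_n)\asymp\rho+b^2\kappa,\qquad\text{whereas}\qquad\sup_F\inf_{\bar f_n}\sup_{P\in\mathcal P(F)}\mathbb E\,\mathcal E(\bar f_n)\asymp\rho+\frac{b^2\log M}n.$$

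*Here $F$ ranges over dictionaries of size $M$ on arbitrary spaces, and $\bar f_n$ over all procedures. The second rate is attained by $\tilde f_n$.*

For example, let $M=n^2$ and $\tau=\sigma\le b$. Then ERM is optimal if and only if $\sigma$ is at least of order $b(\log n)^{3/2}/\sqrt n$. It loses a full factor $\log n$ when $\sigma\le b\sqrt{\log n/n}$.

Finally, the power of the logarithm in (1.3) is the smallest possible, even for symmetric noise independent of the design.

**Theorem C.** *There is an absolute constant $c_1>0$ with the following property. Let $0\le\gamma<1$ and let $n$ be large enough. There exist a dictionary bounded by $1$, of size $M\asymp\sqrt n(\log n)^{(1+\gamma)/2}$, and a couple $(X,Y)$ whose noise is symmetric, independent of $X$ and satisfies $\mathbb E\,\xi^2\log^\gamma(e+|\xi|)\le1$, such that with probability at least $1/2$,*

$$\mathcal E(\hat f_n)\ge c_1\sqrt{\frac{(\log n)^{1-\gamma}}n}.$$

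For this $M$, we have $\psi^{(C)}_n(M)+\kappa\asymp\sqrt{\log\log n/n}$. In particular, the case $\gamma=0$ shows that the improvement from $\phi_n(M)$ to $\psi_n^{(C)}(M)$ fails for ERM when the noise only has a finite variance.

Below, $c$ denotes positive absolute constants and $c(\eta)$ constants depending only on $\eta$. Their values may change from line to line.

## 2. Preliminaries on isomorphic properties and offset processes

Write $Pg=\mathbb Eg(X,Y)$ and $P_ng=n^{-1}\sum_ig(X_i,Y_i)$. Put

$$H=\operatorname{conv}(F)-f^*,\qquad H_\lambda=\{h\in H:Ph^2\le\lambda\}.$$

The set $H$ is convex and contains $0$, and its elements are bounded by $2b$. The excess loss of $f^*+h$ is $\mathcal L_h=h^2-2\xi h$. Since $f^*$ minimizes $R$ over a convex set,

$$P\xi h\le0\quad\text{and}\quad\mathcal E(f^*+h)=P\mathcal L_h\ge Ph^2\qquad(h\in H).\tag{2.1}$$

For a class $G$, let $V(G)_\lambda=\{\alpha g:0\le\alpha\le1,\ g\in G,\ \alpha Pg\le\lambda\}$. We use the following theorem of Bartlett and Mendelson.

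**Theorem 2.1** ([2]; see also [13, Section 2]). *Let $G$ be a bounded class in which every function is a pointwise limit of a sequence from a fixed countable subclass. Suppose that $Pg^2\le BPg$ for all $g\in G$, and that $\lambda^*>0$ satisfies $\mathbb E\sup_{g\in V(G)_{\lambda^*}}|(P_n-P)g|\le\lambda^*/8$. Then, for $x>0$, with probability at least $1-4e^{-x}$, all $g\in G$ satisfy*

$$|(P_n-P)g|\le\tfrac12\max\big(Pg,\ \lambda^*,\ c(B+\|G\|_\infty)x/n\big).$$

For our classes, the countable subclass is obtained by taking rational weights.

We also use offset processes, in the sense of Liang, Rakhlin and Sridharan [15]. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent Rademacher variables. For $a>0$ and any finite vector $v$, the inequality $\cosh y\le e^{y^2/2}$ gives

$$\mathbb E\exp\Big(2a\Big(\Big|\sum_i\varepsilon_iv_i\Big|-a\sum_iv_i^2\Big)\Big)\le2.\tag{2.2}$$

By Jensen's inequality, every finite set $\mathcal V$ of vectors therefore satisfies

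$$\mathbb E\max_{v\in\mathcal V}\Big(\Big|\sum_i\varepsilon_iv_i\Big|-a\sum_iv_i^2\Big)\le\frac{\log(2|\mathcal V|)}{2a}.\tag{2.3}$$

For a square integrable $\zeta=\zeta(X,Y)$ and $\alpha>0$, define

$$\Gamma(\zeta,\alpha)=\mathbb E\sup_{h\in H}\big(|(P_n-P)\zeta h|-\alpha(P+P_n)h^2\big).$$

This quantity is non-increasing in $\alpha$, and $\Gamma(\zeta+\zeta',\alpha+\alpha')\le\Gamma(\zeta,\alpha)+\Gamma(\zeta',\alpha')$.

To symmetrize it, use Jensen's inequality to replace $P$ by the empirical measure $P_n'$ of an independent sample. The term $(P_n'+P_n)h^2$ is unchanged when observations are exchanged between the samples. Hence, with $\zeta_i=\zeta(X_i,Y_i)$,

$$\Gamma(\zeta,\alpha)\le\frac2n\,\mathbb E\sup_{h\in H}\Big(\Big|\sum_i\varepsilon_i\zeta_ih(X_i)\Big|-\alpha\sum_ih(X_i)^2\Big).\tag{2.4}$$

## 3. Proof of Theorem A

We treat the two parts of $\mathcal L_h$ separately. The multiplier part $\xi h$ produces $\rho$, and the quadratic part $h^2$ produces $b^2\kappa$.

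### 3.1. The multiplier process

As in [3, 13], we use Maurey's empirical method. To handle heavy tails, we cut the noise at doubly exponential thresholds and use a different sparsity level on each piece. The following lemma bounds one piece.

**Lemma 3.1.** *Let $\alpha,L>0$ and $\mathbb E\zeta^2\le L$.*

1. *If $\mathbb E[\zeta^2\mid X]\le v$ a.s., then $\Gamma(\zeta,\alpha)\le vM/(4\alpha n)$.*
2. *In all cases, $\Gamma(\zeta,\alpha)\le cb\sqrt{L\log M/n}$.*
3. *If $|\zeta|\le T$, then $\Gamma(\zeta,\alpha)\le cb\sqrt{L\log(e+M/\mu)/n}$, where $\mu=\alpha b\sqrt{nL}/T^2$.*

*Proof.* (1) Let $(e_l)$ be an orthonormal basis of the span of $H$ in $L_2(P_X)$. It has at most $M$ elements. Put $Z=\sum_l((P_n-P)\zeta e_l)^2$. Then $\mathbb EZ\le vM/n$, and

$$|(P_n-P)\zeta h|\le\sqrt{Z\,Ph^2}\le\alpha Ph^2+Z/(4\alpha).$$

(2) Drop the negative term in (2.4). The supremum is then attained at some $f_j-f^*$. By (2.3),

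$$\Gamma(\zeta,\alpha)\le\frac{\log(2M)}{an}+8ab^2L\qquad\text{for every }a>0,$$

and we optimize in $a$.

(3) Put $\ell=\log(e+M/\mu)$. If $\mu<\sqrt\ell$, then $\log M\le\ell+\frac12\log\ell\le2\ell$, and (2) applies.

Otherwise let $m=\lfloor\mu/\sqrt\ell\rfloor\ge\mu/(2\sqrt\ell)$. Let $H'$ be the set of functions $m^{-1}\sum_{l=1}^mf_{j_l}-f^*$. Since

$$|H'|\le\binom{M+m-1}m\le\big(e(1+M/m)\big)^m\quad\text{and}\quad M/m\le2\sqrt\ell\,e^\ell,$$

we have $\log(2|H'|)\le cm\ell$.

Given $h=f_\theta-f^*$, draw $j_1,\dots,j_m$ independently according to $\theta$. This defines a random $h'\in H'$ with $\mathbb E'h'=h$ and $\mathbb E'h'(X_i)^2\le h(X_i)^2+b^2/m$. Set $a=\alpha/T^2$, so that $\alpha\ge a\zeta_i^2$. The expression inside the supremum in (2.4) is then at most

$$\mathbb E'\Big(\Big|\sum_i\varepsilon_i\zeta_ih'(X_i)\Big|-a\sum_i\zeta_i^2h'(X_i)^2\Big)+\frac{ab^2}m\sum_i\zeta_i^2.$$

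Bound $\mathbb E'$ by the maximum over $H'$, and apply (2.3) conditionally on the data. We obtain

$$\Gamma(\zeta,\alpha)\le\frac{cm\ell}{an}+\frac{2ab^2L}m=b\sqrt{\frac Ln}\Big(\frac{cm\ell}\mu+\frac{2\mu}m\Big)\le cb\sqrt{\frac{L\ell}n}.\qquad\square$$

**Proposition 3.2.** *Under (1.1) and (1.3), $\Gamma(\xi,\eta)\le c(\eta)\rho$ for every $0<\eta\le1$.*

*Proof.* If $M_0=1$, use Lemma 3.1(2) with $L=\tau^2$. If $M\le M_0$, use Lemma 3.1(1) with $v=\sigma^2$. We may thus assume that $M_0=b\tau\sqrt n/\sigma^2$ and $D=M/M_0>1$.

Let $K=\lceil\log_2D\rceil$ and $T_k=\sigma\exp(2^k)$. Write $\xi=\zeta_0+\dots+\zeta_K+\zeta_\infty$, where

$$\zeta_0=\xi\mathbf 1_{\{|\xi|\le T_0\}},\qquad\zeta_k=\xi\mathbf 1_{\{T_{k-1}<|\xi|\le T_k\}}\quad(1\le k\le K),\qquad\zeta_\infty=\xi\mathbf 1_{\{|\xi|>T_K\}}.$$

On $\{|\xi|>T_k\}$ we have $\Phi_\sigma(\xi)\ge2^k\xi^2$. Hence $\mathbb E[\zeta_\infty^2\mid X]\le\sigma^2/D$, and Lemma 3.1(1) gives

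$$\Gamma(\zeta_\infty,\eta/2)\le\frac{b\tau}{2\eta\sqrt n}\le\frac\rho{2\eta}.$$

For the same reason, the numbers $L_k=\mathbb E\zeta_k^2+4^{-k}\tau^2$ satisfy $\sum_{k=0}^K2^kL_k\le4\tau^2$.

Apply Lemma 3.1(3) to $\zeta_k$ with $L_k$, $T_k$ and $\alpha_k=\eta2^{-k-2}$. The corresponding parameter satisfies

$$\mu_k\ge\eta\,4^{-k-1}\exp(-2^{k+1})M_0,\qquad\text{so}\qquad\log(e+M/\mu_k)\le\log(D/\eta)+c2^k.$$

By the Cauchy–Schwarz inequality,

$$\sum_{k=0}^K\Gamma(\zeta_k,\alpha_k)\le\frac{cb}{\sqrt n}\Big(\sum_{k=0}^K2^kL_k\Big)^{1/2}\Big(\sum_{k=0}^K\big(2^{-k}\log(D/\eta)+c\big)\Big)^{1/2}\le c(\eta)\,b\tau\sqrt{\frac{\log(eD)}n},$$

where we used $K+1\le c\log(eD)$. Since $\sum_k\alpha_k\le\eta/2$, the subadditivity of $\Gamma$ completes the proof. $\square$

### 3.2. The quadratic process

The next lemma adapts the entropic descent of Burstein, Iosevich and Krause [8] to an arbitrary dictionary. The idea of letting one relative entropy pay for the corrections at all amplitudes is theirs.

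**Lemma 3.3.** *Let $x_1,\dots,x_N$ satisfy $\max_{i,j}|f_j(x_i)|\le1$, and let $0<\eta\le1/4$. Then*

$$\mathbb E\sup_{h\in H}\Big(\Big|\sum_{i=1}^N\varepsilon_ih(x_i)^2\Big|-6\eta\sum_{i=1}^Nh(x_i)^2\Big)\le c(\eta)\log M\,\log\Lambda,\qquad\Lambda=e+\frac N{\log M}.$$

*Proof.* A *record* is a finite multiset $w$ of pairs $(i,a)$ with $1\le i\le N$ and $a\in\{\pm2^{-k}:k\ge0\}$. It defines weights $\theta(w)\in\Delta_M$ and a function $h_w\in H$ by

$$\theta(w)_j\propto\exp\Big(\sum_{(i,a)\in w}af_j(x_i)\Big),\qquad h_w=f_{\theta(w)}-f^*.$$

*Approximation by records.* Fix $h=f_\theta-f^*$ and start from $w_0=\emptyset$. Given $w_r$, let $\delta_r=\max_i|(h-h_{w_r})(x_i)|\le2$, and stop if $\delta_r=0$. Otherwise form $w_{r+1}$ by adding a pair $(i,a)$, where $i$ attains the maximum, $a$ has the sign of $(h-h_{w_r})(x_i)$, and $\delta_r/2\le|a|\le\delta_r$.

In this step, the divergence $\mathrm{KL}(\theta,\theta(w_r))$ changes by

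$$-af_\theta(x_i)+\log\sum_j\theta(w_r)_je^{af_j(x_i)}\le-|a|\delta_r+\frac{a^2}2\le-\frac{\delta_r^2}4,$$

by Hoeffding's lemma. The divergence is nonnegative and initially at most $\log M$. Therefore $\sum_r\delta_r^2\le4\log M$.

For $0<t\le2$, let $r(t)$ be the first $r$ with $\delta_r\le\eta t$. Then $r(t)\le\#\{r:\delta_r>\eta t\}$, so

$$\int_0^22t\,r(t)\,dt\le4\eta^{-2}\log M.\tag{3.1}$$

*Counting records.* The record $w_{r(t)}$ belongs to the set $\mathcal W_t$ of records all of whose pairs satisfy $|a|>\eta t/2$. There are at most $4N/(\eta t)$ such pairs. Summing over their multiplicities gives

$$\sum_{w\in\mathcal W_t}\Lambda^{-|w|}\le(1-1/\Lambda)^{-4N/(\eta t)}\le\exp\Big(\frac{8\log M}{\eta t}\Big).$$

Put $J(t,w)=\{i:|h_w(x_i)|>t\}$ and

$$Z_t=\sum_{w\in\mathcal W_t}\Lambda^{-|w|}\exp\Big(2\eta\Big(\Big|\sum_{i\in J(t,w)}\varepsilon_i\Big|-\eta|J(t,w)|\Big)\Big).$$

This variable does not depend on $h$, and $\log Z_t\ge-2\eta^2N$. By (2.2) and Jensen's inequality, $\mathbb E\log Z_t\le\log2+8\log M/(\eta t)$. Hence

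$$\mathbb E\int_0^22t\log Z_t\,dt\le c(\eta)\log M.\tag{3.2}$$

Writing $J_t=J(t,w_{r(t)})$ and keeping a single term of $Z_t$, we get

$$\Big|\sum_{i\in J_t}\varepsilon_i\Big|\le\eta|J_t|+\frac{r(t)\log\Lambda+\log Z_t}{2\eta}.\tag{3.3}$$

*Integration over the levels.* Let $q_i=\int_0^22t\,\mathbf 1_{\{i\in J_t\}}\,dt$. We have $i\in J_t$ when $t<|h(x_i)|/(1+\eta)$, and $i\notin J_t$ when $t\ge|h(x_i)|/(1-\eta)$. Thus $q_i$ lies between $h(x_i)^2/(1+\eta)^2$ and $h(x_i)^2/(1-\eta)^2$. In particular,

$$|q_i-h(x_i)^2|\le4\eta h(x_i)^2\quad\text{and}\quad q_i\le2h(x_i)^2.$$

Integrating (3.3) against $2t\,dt$ and using (3.1) gives

$$\Big|\sum_i\varepsilon_ih(x_i)^2\Big|\le6\eta\sum_ih(x_i)^2+\frac{2\log M\log\Lambda}{\eta^3}+\frac1{2\eta}\int_0^22t\log Z_t\,dt.$$

The claim follows from (3.2). $\square$

Taking $N=n$ would give too large a logarithm when $M$ is small. We therefore apply the lemma only to the sample points of high leverage.

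**Proposition 3.4.** *Under (1.1), for every $\lambda>0$,*

$$Q(\lambda):=\mathbb E\sup_{h\in H_\lambda}|(P_n-P)h^2|\le\frac\lambda{32}+cb^2\kappa.$$

*Proof.* By homogeneity, take $b=1$. Fix $\eta=1/462$ and condition on the sample. The vectors $(h(X_i))_{i\le n}$, $h\in H$, span a space of dimension at most $M$. Let $u_1,\dots,u_n$ be the rows of a matrix whose columns form an orthonormal basis of this space. Then $\sum_i|u_i|^2\le M$, and each $h$ can be written as $h(X_i)=\langle u_i,z\rangle$ with $|z|^2=nP_nh^2$.

Let $I=\{i:|u_i|^2>\eta^2/M\}$. Outside $I$,

$$\Big|\sum_{i\notin I}\varepsilon_ih(X_i)^2\Big|\le nP_nh^2\,\Big\|\sum_{i\notin I}\varepsilon_iu_iu_i^\top\Big\|_{\rm HS}.$$

The mean of this Hilbert–Schmidt norm is at most $(\sum_{i\notin I}|u_i|^4)^{1/2}\le\eta$.

On $I$ we apply Lemma 3.3. Since $|I|\le\min(n,M^2/\eta^2)$, its right-hand side is at most $c(\eta)n\kappa$. Adding the two contributions and using symmetrization,

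$$Q(\lambda)\le14\eta\,\mathbb E\sup_{h\in H_\lambda}P_nh^2+c\kappa\le\frac{\lambda+Q(\lambda)}{33}+c\kappa.$$

Rearranging proves the claim. $\square$

### 3.3. The bound in deviation

We apply Theorem 2.1 to $G=\{\mathcal L_h:h\in H\}$. By (1.3) and (2.1),

$$P\mathcal L_h^2\le P\big(h^2(2h^2+8\xi^2)\big)\le8(b^2+\sigma^2)P\mathcal L_h,\qquad\|G\|_\infty\le4b^2+4b\|\xi\|_\infty.$$

If $0\le\alpha\le1$ and $\alpha P\mathcal L_h\le\lambda$, then both $\sqrt\alpha\,h$ and $\alpha h$ lie in $H_\lambda$. Moreover, $\alpha\mathcal L_h=(\sqrt\alpha\,h)^2-2\xi\,\alpha h$. With $\eta=1/128$, Propositions 3.2 and 3.4 yield

$$\mathbb E\sup_{g\in V(G)_\lambda}|(P_n-P)g|\le Q(\lambda)+2\Gamma(\xi,\eta)+2\eta\big(2\lambda+Q(\lambda)\big)\le\frac\lambda{12}+c(\rho+b^2\kappa).$$

We may therefore take $\lambda^*=c(\rho+b^2\kappa)$. Since $P_n\mathcal L_h\le0$ for $h=\hat f_n-f^*$, Theorem 2.1 gives the second claim of Theorem A.

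### 3.4. The bound in expectation

Here the noise may be unbounded. The next lemma will also be used for $\tilde f_n$.

**Lemma 3.5.** *Assume (1.1) and (1.3). For a data-dependent $\hat h\in H$, put*

$$S=\mathbb EP\hat h^2,\qquad S_n=\mathbb EP_n\hat h^2,\qquad W=\mathbb E(P_n-P)\xi\hat h.$$

*Suppose that, for some $a\ge0$,*

$$P_n\hat h^2\le P_n\xi\hat h+a\quad\text{a.s.},\qquad S\le4S_n+4W+a.$$

*Then $\mathbb E\,\mathcal E(f^*+\hat h)\le c(\rho+a)$.*

*Proof.* Let $E=-\mathbb EP\xi\hat h$, which is nonnegative by (2.1). The first assumption gives $S_n+E\le W+a$. The second then gives $S\le8W+5a$. By Proposition 3.2,

$$W\le\Gamma(\xi,1/18)+\frac{S+S_n}{18}\le c\rho+\frac W2+\frac a3.$$

As $W$ is finite, $W\le c(\rho+a)$. Finally, $\mathbb E\,\mathcal E(f^*+\hat h)=S+2E\le10W+7a$. $\square$

Take $\hat h=\hat f_n-f^*$. Differentiating $R_n$ at $\hat f_n$ in the direction of $f^*$ shows that $P_n\hat h^2\le P_n\xi\hat h$. In particular, $W\ge0$.

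Now apply Theorem 2.1 to $G=\{h^2:h\in H\}$, with $B=4b^2$. Here $V(G)_\lambda=\{h^2:h\in H_\lambda\}$, so Proposition 3.4 allows $\lambda^*=cb^2\kappa$. With probability at least $1-4e^{-x}$,

$$\sup_{h\in H}(Ph^2-2P_nh^2)\le cb^2(\kappa+x/n).$$

Integrating in $x$ gives $S\le2S_n+cb^2\kappa$. Lemma 3.5 with $a=cb^2\kappa$ completes the proof of Theorem A.

## 4. Proof of Theorem B

The upper bound for ERM is Theorem A. We prove the upper bound for $\tilde f_n$, then two lower bounds valid for all procedures, and finally the lower bound $cb^2\kappa$ for ERM. Separate examples suffice, since a maximum of two terms is at least half their sum.

### 4.1. The penalized procedure

We check the assumptions of Lemma 3.5 for $\tilde h=\tilde f_n-f^*$, by a stability argument in the spirit of [6, 22]. The minimizer $\tilde\theta$ is unique, so it is a symmetric function of the sample. Its coordinates are positive, because $y\log y$ has slope $-\infty$ at $0$.

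The function $\operatorname{Ent}$ is convex with values in $[0,\log M]$. The first-order condition in the direction of $f^*$ therefore gives

$$P_n\tilde h^2\le P_n\xi\tilde h+\frac{2b^2\log M}n.$$

Let $\tilde\theta'$, $\tilde f_n'$ and $\tilde h'$ be obtained by replacing $(X_1,Y_1)$ with an independent copy $(X_1',Y_1')$. Set $d=\tilde f_n-\tilde f_n'$. Subtract the two first-order conditions in the direction $\tilde\theta-\tilde\theta'$, and drop the term $-2\sum_{i\ge2}d(X_i)^2$. This gives

$$4b^2\langle\nabla\operatorname{Ent}(\tilde\theta)-\nabla\operatorname{Ent}(\tilde\theta'),\tilde\theta-\tilde\theta'\rangle\le2(Y_1-\tilde f_n(X_1))d(X_1)-2(Y_1'-\tilde f_n'(X_1'))d(X_1').$$

By Pinsker's inequality, the left side is at least $4b^2\|\tilde\theta-\tilde\theta'\|_1^2\ge4d(X_1)^2$. By symmetry, the two terms on the right, with their signs, have the same expectation.

Write $\xi_1=Y_1-f^*(X_1)$. Since $\tilde h'$ is independent of $(X_1,Y_1)$, we have $\mathbb E\xi_1d(X_1)=W$. Consequently,

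$$\mathbb Ed(X_1)^2\le\mathbb E\big(\xi_1-\tilde h(X_1)\big)d(X_1)\le W+\tfrac12S_n+\tfrac12\mathbb Ed(X_1)^2.$$

It follows that

$$S=\mathbb E\tilde h'(X_1)^2\le2S_n+2\mathbb Ed(X_1)^2\le4S_n+4W.$$

Lemma 3.5 now gives $\mathbb E\,\mathcal E(\tilde f_n)\le c(\rho+b^2\log M/n)$.

### 4.2. Lower bounds for all procedures

These arguments are standard (cf. [21, 23]), and we give them to track the parameters. In all the examples below, $f^*$ is the regression function, so $\mathcal E(f)=P(f-f^*)^2$ for every $f$.

*The term $\rho$.* We use two known facts.

- For $1\le m\le M/2$, there is a set $\Omega\subset\{0,1\}^M$ of vectors with $m$ ones, at mutual Hamming distance at least $m/4$, with $\log|\Omega|\ge cm\log(eM/m)$ [21, Lemma A.3].
- If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N$, then every test between them errs with probability at least $1/(2e+1)$ under one of them [17, Corollary 2.18].

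Set

$$M_1=\max\big(b\tau\sqrt n/\sigma^2,\sqrt{\log M}\big),\qquad s^2=b\tau\sqrt n/M_1,\qquad p=\tau^2/s^2.$$

The assumptions of Theorem B give $\tau\le s\le\sigma$. Let $X$ be uniform on $\{-1,1\}^M$ with probability $p$, and $X=0$ otherwise. Take $f_j(x)=bx_j$ and

$$Y=f_\theta(X)+(s/2)\,g\,\mathbf 1_{\{X\ne0\}},$$

where $g$ is an independent standard Gaussian variable. Then $\mathbb E[\Phi_\sigma(\xi)\mid X]\le s^2\mathbf 1_{\{X\ne0\}}$, so (1.3) holds. The resulting laws $P_\theta$ satisfy

$$\mathrm{KL}(P_\theta^{\otimes n},P_{\theta'}^{\otimes n})\le2M_1^2|\theta-\theta'|^2,\qquad P(f_\theta-f_{\theta'})^2=\frac{b\tau M_1}{\sqrt n}|\theta-\theta'|^2.\tag{4.1}$$

Let $D=M/M_1$, $\nu=\max(1,\omega(D))$ and $m=\lceil\min(M,M_1)/(4\nu)\rceil$. Since $M_1^2\ge\log M$, we have $\nu\le2M_1$. Hence $m\le\min(M/2,\,3M_1/\nu)$. This gives $M/m\ge\max(2,D/3)$, and so $\log(eM/m)\ge\nu^2/2$.

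For $0<\delta\le1/3$, put $a=\delta\nu/M_1$, so that $am\le1$. Consider the points

$$az+(1-am)(1,0,\dots,0)\in\Delta_M,\qquad z\in\Omega.$$

Their pairwise divergences in (4.1) are at most $4\delta^2m\nu^2$. This is at most $\frac12\log|\Omega|$ when $\delta$ is a small absolute constant. The squared $L_2(P_X)$ distances between the corresponding functions are at least

$$\frac{b\tau M_1}{\sqrt n}\cdot\frac{a^2m}4\ge\frac{\delta^2}{16}\,\frac{b\tau}{\sqrt n}\,\omega(M/M_1).$$

Applying the second fact to the minimum distance test, every procedure has expected excess risk at least $cb\tau\,\omega(M/M_1)/\sqrt n$ under one of these laws.

This is at least $c\rho$. Indeed, either $M_1\le M_0$, or $M_1=\sqrt{\log M}$, in which case $\omega(M/M_1)\ge c\,\omega(M)$.

*The term $b^2\log M/n$.* Let $k=\lfloor\log_2M\rfloor<2n$. Give mass $1/(2n)$ to each of the points $1,\dots,k$, and the remaining mass to $0$. Let $F$ consist of the $2^k$ functions that vanish at $0$ and take the values $\pm b$ elsewhere. Let $Y=f(X)$, where $f$ is drawn uniformly among these functions.

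Each of the $k$ points is absent from the sample with probability at least $1/2$. In that case, the value of $f$ at that point has posterior variance $b^2$. The Bayes risk is therefore at least $kb^2/(4n)$.

### 4.3. The lower bound for ERM

A large function vanishing on the sample, as in [4], only shows that *some* empirical minimizer is bad. We construct an example in which all of them are. It combines a coupon collector argument, familiar from PAC lower bounds [1], with a small dictionary whose convex hull contains

$$\mathcal S(N,k)=\{u\in[-1,1]^N:u\text{ has at most }k\text{ nonzero coordinates}\}.$$

Inclusions of this type are known for random sign polytopes [16]. The short proof below follows Naszódi's use of $\epsilon$-nets [20].

**Lemma 4.1.** *For $1\le k\le N$, there is a symmetric set $G\subset\{-1,1\}^N$ with $|G|\le cNk2^k$ and $\mathcal S(N,k)\subset\operatorname{conv}(G)$.*

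*Proof.* The $\epsilon$-net theorem [5, 9] states the following. Given $0<\epsilon\le1/2$ and a class of VC dimension at most $d$ on a finite probability space, some set of at most $c(d/\epsilon)\log(1/\epsilon)$ points meets every member of measure at least $\epsilon$. Apply it to closed half-spaces on the uniform cube $\{-1,1\}^N$, with $d=N+1$ and $\epsilon=2^{-k-1}$. Let $G$ be the union of the resulting set and its opposite.

Take $u\in\mathcal S(N,k)$ with support $J$, and $y\in\mathbb R^N$. The half-space $\{v:\langle v,y\rangle\ge\langle u,y\rangle\}$ contains every sign vector $v$ with $v_iy_i=|y_i|$ on $J$ and $\sum_{i\notin J}v_iy_i\ge0$. Its measure is thus at least $\epsilon$, so it meets $G$. No hyperplane strictly separates $u$ from $G$, and hence $u\in\operatorname{conv}(G)$. $\square$

By homogeneity, take $b=1$. Let $v=\min(M,n/\log M)$. If $v$ is at most an absolute constant, then $\kappa\le c\log M/n$ and Section 4.2 suffices. We therefore assume that $v$, and hence $M$, is large. Set

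$$k=\lfloor\tfrac14\log_2M\rfloor,\qquad d=\lfloor v^{1/4}\rfloor,\qquad N=kd,$$

and define $p$ by $(1-p)^n=1/(2d)$. Then

$$\frac{\log(2d)}{2n}\le p\le\frac{\log(2d)}n,\qquad Np\le\frac{d\log(2d)}v\le\frac12.$$

The set $G$ of Lemma 4.1 has at most $ck^2\sqrt M\le M$ elements.

Give mass $p$ to each point of $\{1,\dots,N\}$, and the remaining mass to $0$. Let $s=\min(\tau/2,\,1/(2\sqrt{nN}))$. Take $Y=0$ when $X\ne0$, and $Y=\pm s$ with equal probabilities when $X=0$. The dictionary consists of the elements of $G$, extended to $0$ by the linear rule

$$f(0)=\delta\,\Sigma(f),\qquad\Sigma(f)=\sum_{x=1}^Nf(x),\qquad\delta=\frac s{nN}.$$

Then $f^*=0$, and (1.1) and (1.3) hold.

Let $U$ be the set of points of $\{1,\dots,N\}$ absent from the sample. We have $\mathbb E|U|=k/2$. Also $\operatorname{Var}|U|\le k/2$, because $(1-2p)^n\le(1-p)^{2n}$. So $k/4\le|U|\le k$ with probability at least $1-8/k\ge7/8$.

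Let $n_x$ be the number of observations at $x$, and let $\bar y$ be the average label at $0$. With probability at least $1/4$, we have $n_0\ge1$ and $\bar y\ne0$, and then $s/n\le|\bar y|\le s$.

We work on the intersection of these two events, which has probability at least $1/8$. By symmetry, suppose that $\bar y>0$. The extension of $\mathbf 1_U$ belongs to $\operatorname{conv}(F)$, and $\delta|U|\le\bar y$. Comparing its empirical risk with that of any minimizer $\hat f_n$ gives

$$\sum_{x=1}^Nn_x\hat f_n(x)^2+n_0\big(\bar y-\delta\Sigma(\hat f_n)\big)^2\le n_0\big(\bar y-\delta|U|\big)^2\le ns^2.$$

The first inequality forces $\Sigma(\hat f_n)\ge|U|$. The second, together with the Cauchy–Schwarz inequality, gives

$$\sum_{1\le x\le N,\ x\notin U}|\hat f_n(x)|\le s\sqrt{nN}\le\frac12.$$

Hence $\sum_{x\in U}\hat f_n(x)\ge|U|/2$. By the Cauchy–Schwarz inequality again,

$$\mathcal E(\hat f_n)\ge p\sum_{x\in U}\hat f_n(x)^2\ge\frac{p|U|}4\ge\frac{k\log(2d)}{32n}\ge c\kappa.$$

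This proves Theorem B.

## 5. Proof of Theorem C

The factor $2^k$ in Lemma 4.1 is too large here: we need $O(N)$ functions with $k$ of order $\log N$. We obtain them by projecting along lines of a finite plane, a device from the theory of superimposed codes [11].

**Lemma 5.1.** *Let $q$ be prime and let $k\ge1$ be an integer with $k^2\le q$. There is a set $G'\subset[-1,1]^{q^2}$ with $|G'|\le2q^2+cqk^32^k$ and $\frac12\mathcal S(q^2,k)\subset\operatorname{conv}(G')$.*

*Proof.* Index the coordinates by $\mathbb F_q^2$, and fix $T\subset\mathbb F_q$ with $|T|=k^2$. For $t\in T$, let $\pi_t(x)=x_1+tx_2$. Two distinct points have the same image under at most one $\pi_t$.

Let $d_x$ be the indicator of the set of points $y\ne x$ such that $\pi_t(y)=\pi_t(x)$ for some $t\in T$. Let $G\subset\{-1,1\}^{\mathbb F_q}$ be given by Lemma 4.1, and put

$$G'=\{\pm d_x:x\in\mathbb F_q^2\}\cup\{g\circ\pi_t:g\in G,\ t\in T\}.$$

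This set is symmetric and has the stated size.

For $u\in\mathcal S(q^2,k)$, define $u_t(z)=\sum_{x:\pi_t(x)=z}u(x)$. Then

$$u=\frac1{k^2}\sum_{t\in T}u_t\circ\pi_t-\frac1{k^2}\sum_xu(x)\,d_x.$$

Let $r_t$ be the number of unordered pairs of distinct points in the support of $u$ with the same image under $\pi_t$. Since $j\le1+\binom j2$ for every integer $j\ge0$, we have $u_t\in(1+r_t)\mathcal S(q,k)$. Moreover, $\sum_tr_t\le\binom k2$. Thus $u$ is a nonnegative combination of elements of $G'$ with total weight at most

$$k^{-2}\Big(k^2+\binom k2+k\Big)\le2.$$

Since $0\in\operatorname{conv}(G')$, the lemma follows. $\square$

Let $N_0=\sqrt n(\log n)^{(1+\gamma)/2}$. By Bertrand's postulate, there is a prime $q$ such that $N=q^2$ lies in $[N_0,4N_0]$. Let $k=\lfloor\frac12\log_2q\rfloor$. For large $n$, we have $c\log n\le k\le\log n$, and Lemma 5.1 provides a symmetric dictionary $F$ of size $M=3N$ with $\frac12\mathcal S(N,k)\subset\operatorname{conv}(F)$.

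Let $X$ be uniform on $\mathbb F_q^2$ and set $A=n/(4N)$. Let $Y$ be independent of $X$, equal to each of $A$ and $-A$ with probability $k/(4n)$, and to $0$ otherwise. Then $f^*=0$, $\xi=Y$, and

$$\mathbb E\,\xi^2\log^\gamma(e+|\xi|)\le\frac{nk(\log n)^\gamma}{32N^2}\le1.$$

Each of the following events has probability tending to $1$ as $n\to\infty$.

- Every point is sampled between $n/(2N)$ and $2n/N$ times. This follows from Chernoff's inequality and a union bound, since $n/N\ge n^{1/3}$.
- The number of nonzero labels lies between $k/4$ and $k$. This follows from Chebyshev's inequality.
- The nonzero labels occur at distinct points. This fails with probability at most $k^2/N$.

On these events, let $\bar y(x)$ be the average label at $x$. The function $\bar y$ has between $k/4$ and $k$ nonzero values, each of modulus between $1/8$ and $1/2$. Hence $\bar y\in\operatorname{conv}(F)$. As $\bar y$ is the unique minimizer of $R_n$ among all functions, $\hat f_n=\bar y$. Therefore

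$$\mathcal E(\hat f_n)=\frac1N\sum_x\bar y(x)^2\ge\frac k{256N}\ge c\sqrt{\frac{(\log n)^{1-\gamma}}n},$$

which proves Theorem C.

**Remark 5.2.** The rate in (1.4) is also exact within the bounded model of [13]. Let $\log M\le n$ and $0<L\le b^2$, and consider the laws with $|Y|\le b$ and $R^*\le L$. The second example of Section 4.2 and the example of Section 4.3, with $\tau^2=L$, belong to this model. They give the lower bound $cb^2\kappa$ for ERM. When $nL<b^2\log M$, this already dominates the first term of (1.4), with $L$ in place of $R^*$.

When $nL\ge b^2\log M$, modify the first example of Section 4.2. Take $p=L/b^2$ and $f_j(x)=bx_j/2$. On $\{X\ne0\}$, let $Y\in\{-b,b\}$ have conditional mean $f_\theta(X)$. Then (4.1) holds up to absolute factors, with $\tau^2=L$ and $M_1=\sqrt{np}\ge\sqrt{\log M}$. The same packing gives the first term of (1.4) as a lower bound.
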